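# ASYMPTOTICALLY SHARP BOUNDS FOR CENTERED PATHS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We ask how many pieces a path between two central points of a linear program needs if the centering term of the Tanabe–Todd–Ye potential function is to stay at most $\Delta$ along it. With $n$ variables and $H=4\operatorname{arccosh}e^{\Delta/2n}$, the duality gap can always be reduced by the factor $e^{-aH}$ using $\lceil a\rceil$ line segments. For fixed $a$ and all large $n$ and $\Delta$, we show that this is exactly the worst case, even if polynomial and rational arcs are allowed and are charged by their degree. The bound remains asymptotically exact when $a$ grows subexponentially in $n$. For $\Delta=1$ and large even $n$, the same construction gives problems of input size $O(L)$ that need total degree $\Omega(\sqrt n\,L)$, whenever $n\log_2n\le L\le2^{n/5}$. We also determine asymptotically, for $\sqrt n\ll\rho\le n/2$, how much the potential function with weight $\rho$ can always be reduced along a segment that starts at a central point and stays in its level set.

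## 1. Introduction

We study the limits of primal-dual interior methods for the problem

$$(P)\qquad \min c^{T}x,\quad Ax=b,\quad x\ge0,$$

where $x\in R^n$. Let $s$ denote the vector of dual slacks. Todd and Ye [15] measured progress by the following potential function, due also to Tanabe [14]:

$$\phi_\rho(x,s)=\rho\ln x^Ts+\Phi(x,s)+n\ln n,\qquad \Phi(x,s):=\sum_j\ln\frac{x^Ts}{n\,x_js_j}.\tag{1.1}$$

With $\rho$ of order $\sqrt n$, their algorithm keeps the centering term $\Phi$ bounded and takes $O(\sqrt n\,L)$ iterations on a problem of input size $L$. Their closing section raises three possibilities: that the set of approximate centers is too curved for line searches to help, that higher-order predictors offer a way out, and that a smaller $\rho$ permits no useful reduction in $\phi_\rho$. We give a quantitative answer on each point.

Earlier lower bounds are of two kinds:

(i) bounds for particular algorithms, such as those of Todd and Ye [16], Bertsimas and Luo [6] and Mut and Terlaky [12]; and

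(ii) bounds that come from the shape of the central path, such as those of Deza, Nematollahi and Terlaky [7] and Allamigeon, Benchimol, Gaubert and Joswig [1].

Ours are of the second kind. They allow any directions and step sizes, but require the whole path, and not just the iterates, to lie in a given set. Without such a requirement one segment would always suffice.

On every problem, a chord of the central path that lowers $\ln x^Ts$ by

$$H=4\operatorname{arccosh}e^{\Delta/2n}$$

keeps $\Phi\le\Delta$. Our main result is that this rate, with its constant, is the best possible as $n$ and $\Delta$ tend to infinity (Theorem 1 and Corollary 1). Suppose $1\ll\Delta\ll n$. Then the worst-case number of segments needed to reduce the gap by a factor $\epsilon$ is

$$\left(\tfrac14+o(1)\right)\sqrt{n/\Delta}\,\ln(1/\epsilon),$$

provided this number tends to infinity and is subexponential in $n$. The same formula gives the worst-case total degree of a path made of polynomial or rational arcs. Thus, in the worst case, a predictor of order $d$ is asymptotically worth no more than $d$ chords. To our knowledge, no matching constants were known for any neighborhood of the central path.

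For fixed $\Delta$ our two bounds differ by a constant factor. In this case we show that the order $\sqrt n\,L$ is attained even when $L$ counts every bit of the input (Theorem 2). Finally, we consider one step from a central point, in an arbitrary direction, along which $\phi_\rho$ never exceeds its initial value. The reduction that can always be achieved is asymptotic to $4\rho\operatorname{artanh}(\rho/n)$ for $\sqrt n\ll\rho\le n/2$ and $n$ even, and it tends to zero if $\rho=o(\sqrt n)$ (Theorem 3).

In §2 we define the quantities to be bounded and review earlier work. §3 treats chords, and §4 constructs the hard problems. The lower bounds are stated in §5 and reduced to one lemma, which is proved in §6. Single steps are the subject of §7, and §8 discusses consequences and what remains open.

## 2. Neighborhoods, paths and earlier bounds

Let $F_+$ be the set of pairs $z=(x,s)>0$ with $Ax=b$ and $s\in c+\operatorname{range}(A^T)$. We assume that $F_+$ is nonempty, and use two standard facts. First, $\zeta(z):=x^Ts/n$ is an affine function on $F_+$. Second, for each $\mu>0$ there is a unique *central point* $z(\mu)\in F_+$ with $x_js_j=\mu$ for all $j$.

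Let $\omega(t):=t-1-\ln t\ge0$. For a positive vector $w$ of any length whose components have mean $\bar w$, put

$$\Psi(w):=\sum_j\ln\frac{\bar w}{w_j}=\min_{\sigma>0}\sum_j\omega(w_j/\sigma).\tag{2.1}$$

The minimum is attained at $\sigma=\bar w$. The second expression shows that $\Psi\ge0$ and that deleting components of $w$ cannot increase $\Psi$. The centering term $\Phi(z)$ is the value of $\Psi$ at the vector $(x_js_j)$.

We use the two neighborhoods

$$\mathcal N(\Delta):=\{z\in F_+:\Phi(z)\le\Delta\},\qquad \mathcal W(\delta):=\{z\in F_+:x_js_j\ge e^{-\delta}\zeta(z)\text{ for all }j\}.$$

The first is the neighborhood given by the functional proximity measure of Nesterov [13]. The second is the wide neighborhood of Mizuno, Todd and Ye [11]. Clearly $\mathcal W(\Delta/n)\subseteq\mathcal N(\Delta)$. The approximate centers of [15] satisfy $\sum_j(x_js_j/\zeta-1)^2\le1/9$. They lie in $\mathcal N(1/12)$, because

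$$\omega(1+d)\le \frac{d^2}{2(1-|d|)}\quad\text{for }|d|<1.\tag{2.2}$$

An *arc of degree* $d\ge1$ is a map $\lambda\mapsto Z(\lambda)/Q(\lambda)$ on a compact interval. Here $Z$ is a vector of polynomials, $Q$ is a polynomial that is positive on the interval, and all have degree at most $d$. Line segments have degree 1, and a power series predictor of order $d$ has degree $d$. The denominator allows the predictor to be computed in projective space. A *path* is a continuous concatenation of finitely many arcs, and its *degree* is the sum of their degrees. The gap need not be monotone along it.

Given $n$, $\Delta>0$ and $T>0$, consider paths from $z(\mu)$ to $z(e^{-T}\mu)$. Taking the worst case over all problems with $n$ variables and all $\mu$, we define

- $S(n,\Delta,T)$, the least number of segments in such a polygonal path within $\mathcal W(\Delta/n)$; and
- $D(n,\Delta,T)$, the least degree of such a path within $\mathcal N(\Delta)$.

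Then $D\le S$, and either count for any intermediate neighborhood lies between the two. Central endpoints are only a convenience. The points of $\mathcal N(\Delta)$ with a given gap form a convex set, so allowing arbitrary endpoints with the same gaps changes $D$ by at most 2.

We can now describe the earlier results. Todd and Ye [16] showed that a class of long-step algorithms can need $\Omega(n^{1/3})$ iterations. Bertsimas and Luo [6] proved that several specific potential reduction algorithms attain their $O(\sqrt n\,L)$ bound, even with line searches. Deza, Nematollahi and Terlaky [7] used repeated constraints to force $\Omega(\sqrt{n/\ln^3n})$ sharp turns in the central path. By related means, Mut and Terlaky [12] made a predictor-corrector method take $n^{1/2-\epsilon}$ iterations for a constant reduction of the gap, for any $\epsilon>0$.

The problems of [1] need exponentially many segments in the wide neighborhood, and [3] extends this to other barriers. Their data have exponentially many bits, so these bounds do not exceed the input size. Allamigeon, Dadush, Loho, Natura and Végh [2] call the least number of segments the *straight line complexity*, and give an algorithm that matches it up to a polynomial factor.

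## 3. Chords of the central path

For $\delta\ge0$ define

$$H(\delta):=4\operatorname{arccosh}e^{\delta/2}.$$

The inverse function $2\ln\cosh(H/4)$ is increasing and convex. Hence $H$ is increasing and concave, with $H(0)=0$. From $\ln\cosh t\le t^2/2$ and $t\le\sinh t$ for $t\ge0$, we obtain

$$4\sqrt\delta\le H(\delta)\le4\sqrt{e^\delta-1}.\tag{3.1}$$

All our upper bounds come from the following elementary estimate. Its last step is the two-point case of Kantorovich's inequality.

**LEMMA 1.** *Let $\mu_0>\mu_1>0$, let $z$ lie on the segment from $z(\mu_0)$ to $z(\mu_1)$, and let $\zeta=\zeta(z)$. Then, for each $j$,*

$$x_js_j\ge\left(\frac{\zeta+\sqrt{\mu_0\mu_1}}{\sqrt{\mu_0}+\sqrt{\mu_1}}\right)^2,\tag{3.2}$$

*with equality at both endpoints. The segment lies in $\mathcal W(\delta)$ if $\ln(\mu_0/\mu_1)\le H(\delta)$.*

PROOF. Write $z=(1-\lambda)z(\mu_0)+\lambda z(\mu_1)$, so that $\zeta=(1-\lambda)\mu_0+\lambda\mu_1$. The Cauchy–Schwarz inequality gives

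$$\sqrt{x_js_j}\ge(1-\lambda)\sqrt{\mu_0}+\lambda\sqrt{\mu_1}=\frac{\zeta+\sqrt{\mu_0\mu_1}}{\sqrt{\mu_0}+\sqrt{\mu_1}},$$

with equality for $\lambda=0,1$. Since $(\zeta+\sqrt{\mu_0\mu_1})^2\ge4\zeta\sqrt{\mu_0\mu_1}$, it follows that

$$\frac{x_js_j}{\zeta}\ge\frac{4\sqrt{\mu_0\mu_1}}{(\sqrt{\mu_0}+\sqrt{\mu_1})^2}=\cosh^{-2}\left(\tfrac14\ln\frac{\mu_0}{\mu_1}\right).\qquad∎$$

## 4. Folded primal and dual problems

In the homogeneous problem of Todd and Ye, the homogenizing variable $\tau$ and the objective value $\kappa$ satisfy $x^Ts=\tau\kappa$ [15, (3.10)]. This suggests using $(\tau,\kappa)$ as one complementary pair of a larger problem. We nest problems in this way $K$ times, adding one further pair each time.

Fix integers $K,N\ge1$ and numbers $\ell_1,\dots,\ell_K>0$. Put $r_k:=e^{-\ell_k}$ and $n:=2K+2N$. A *chain* consists of $\tau_0=1$, a real number $\kappa_0$, a vector $u\in R^K$, and the quantities

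$$\tau_k:=\tau_{k-1}-u_k,\qquad\kappa_k:=\kappa_{k-1}+r_ku_k,\qquad v_k:=\kappa_{k-1}-r_k\tau_k\qquad(1\le k\le K).\tag{4.1}$$

Direct substitution gives

$$\tau_{k-1}\kappa_{k-1}=u_kv_k+\tau_k\kappa_k,\tag{4.2}$$

$$\kappa_k+r_k\tau_k=\kappa_{k-1}+r_k\tau_{k-1},\tag{4.3}$$

$$\kappa_k-r_k\tau_k=v_k+r_ku_k,\qquad\kappa_{k-1}-r_k\tau_{k-1}=v_k-r_ku_k.\tag{4.4}$$

If $u_k=0$, stage $k$ leaves $\ln(\kappa/\tau)$ unchanged. If $v_k=0$, it reflects $\ln(\kappa/\tau)$ in the point $-\ell_k$. We therefore call each stage a *fold*.

Repeated reflection is the device behind Ben-Tal and Nemirovski's approximation of the second-order cone [5]; see also Kaibel and Pashkovich [8]. Folding a logarithmic scale at successively halved distances also underlies the examples of [1], as the analysis of Kaul and Végh [9] makes explicit. Those examples reproduce each fold up to a factor of 2. We need the exact identity (4.2), which charges any error in a fold to the single product $u_kv_k$. To make that product a small part of the gap, we repeat constraints, as in [7].

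Let $e\in R^N$ be the vector of ones. Define two affine subsets of $R^n$:

$$\mathcal X:=\{(u,v,p,q):\ p,q\in R^N,\ e^Tp=\tau_K,\ e^Tq=\kappa_K\},$$

$$\mathcal S:=\{(v',u',\kappa_K'e,\tau_K'e)\}.$$

The unprimed and the primed quantities each range over all chains. A point of either set determines its chain by an affine map, since $u$ and $\kappa_K$ determine $\kappa_0$. The *folded problem* is

$$\min\kappa_0,\qquad x\in\mathcal X,\qquad x\ge0.$$

**LEMMA 2.** *The folded problem has the form $(P)$ with $K+1$ independent equations, and $c+\operatorname{range}(A^T)=\mathcal S$. The set $F_+$ is nonempty, and*

$$x^Ts=\kappa_0+\kappa_0'\qquad(x\in\mathcal X,\ s\in\mathcal S).\tag{4.5}$$

PROOF. With $\tau_0$ regarded as a variable, (4.2) is an identity between quadratic forms in $(\tau_0,\kappa_0,u)$. Polarizing it and summing over $k$ gives

$$\tau_0\kappa_0'+\kappa_0\tau_0'=\sum_k(u_kv_k'+v_ku_k')+\tau_K\kappa_K'+\kappa_K\tau_K',$$

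which is (4.5). Hence any difference of two points of $\mathcal X$ is orthogonal to any difference of two points of $\mathcal S$. Also $\dim\mathcal S=K+1$ and $\dim\mathcal X=K+1+2(N-1)=n-K-1$. The subspaces parallel to the two sets are therefore orthogonal complements.

Choose $A$ of full row rank and $b$ with $\mathcal X=\{x:Ax=b\}$. By (4.5), $\mathcal S$ is exactly the set of vectors $c$ for which $c^Tx-\kappa_0$ is constant on $\mathcal X$. For any such $c$ we have $\mathcal S=c+\operatorname{range}(A^T)$.

Finally, the chain with $\kappa_0=1$ and all $u_k=1/(2K)$ has $v>0$, $\tau_K>0$ and $\kappa_K>0$. It yields positive points in both sets. ∎

## 5. The lower bounds

Put

$$\Lambda(\Delta):=\Delta+2\ln(4\Delta+12).$$

Our main result is the following.

**THEOREM 1.** *Let $\Delta>0$ and $T>0$. Let $K\ge1$ and $n\ge2K+2$ be integers, and set $\delta':=\Lambda(\Delta)/(n-2K-1)$. Then*

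$$\left(\frac{H(\delta')}{T}+2^{-K}\right)^{-1}\le D(n,\Delta,T)\le S(n,\Delta,T)\le\left\lceil\frac{T}{H(\Delta/n)}\right\rceil.\tag{5.1}$$

The two ends of (5.1) meet in the limit.

**COROLLARY 1.** *Write $T=aH(\Delta/n)$.*

(i) *For each $a>0$ there is a number $C$ such that $D=S=\lceil a\rceil$ whenever $n\ge C$ and $\Delta\ge C$.*

(ii) *If $n$, $\Delta$ and $a$ tend to infinity with $\ln a=o(n)$, then $D/a\to1$ and $S/a\to1$. If also $\Delta=o(n)$, both $D$ and $S$ are asymptotic to $\frac14\sqrt{n/\Delta}\;T$.*

PROOF. Take $K=\lceil\log_2(1+a)+\sqrt n\,\rceil$. In both cases $K=o(n)$ and $a2^{-K}\to0$, and so $n\delta'/\Delta\to1$. Since $\delta'\ge\Delta/n$, concavity gives $H(\delta')\le(n\delta'/\Delta)H(\Delta/n)$. Hence

$$\lceil a\rceil\ge S\ge D\ge\frac{a}{n\delta'/\Delta+a2^{-K}}=(1-o(1))\,a.$$

Part (i) follows because $D$ is an integer. Part (ii) follows using (3.1). ∎

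The lower bound in Theorem 1 rests on the next lemma, which we prove in §6.

**LEMMA 3.** *Let $\Delta>0$, and suppose that $\ell_0,\ell_1,\dots,\ell_K$ satisfy*

$$\ell_{k-1}\ge2\ell_k\quad(1\le k\le K),\qquad\ell_K>H\!\left(\frac{\Lambda(\Delta)}{2N}\right).\tag{5.2}$$

*In the folded problem, every path in $\mathcal N(\Delta)$ from a point with $x^Ts\ge2$ to a point with $x^Ts\le2e^{-\ell_0}$ has degree at least $2^K$.*

PROOF OF THEOREM 1. The upper bound follows by applying Lemma 1 to $\lceil T/H(\Delta/n)\rceil$ chords with equal ratios of $\mu$.

For the lower bound, first let $n$ be even and put $N=n/2-K$. Take any $\ell>H(\delta')$ and set $\ell_k=2^{K-k}\ell$, so that (5.2) holds. Let $M=\lceil2^K\ell/T\rceil$ and $\mu_i=(2/n)e^{-iT}$ for $0\le i\le M$. By the definition of $D$, each $z(\mu_{i-1})$ can be joined to $z(\mu_i)$ within $\mathcal N(\Delta)$ by a path of degree at most $D$. Lemma 3 applies to the concatenation of these paths, and gives

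$$2^K\le MD\le(2^K\ell/T+1)D.$$

Now let $\ell$ decrease to $H(\delta')$.

If $n$ is odd, take $2N=n-2K-1$ and append a variable $x_n$ with zero cost and the constraint $x_n=1$. Deleting $(x_n,s_n)$ maps central points to central points with the same $\mu$. By (2.1) it maps $\mathcal N(\Delta)$ into $\mathcal N(\Delta)$, and it does not raise degrees. The same argument therefore applies. ∎

Because the $\ell_k$ decrease geometrically, the folded problem can be written with few bits. Below, the input size is the total binary length of all entries of $A$, $b$ and $c$, zeros included.

**THEOREM 2.** *Let $n\ge2^{12}$ be even and let $n\log_2n\le L\le2^{n/5}$. There is a problem $(P)$ with $n$ variables, $F_+\ne\emptyset$ and integer data of input size $O(L)$ that has the following property. Every path in $\mathcal N(1)$ from a point with $x^Ts\ge2^L$ to a point with $x^Ts\le2^{-L}$ has degree greater than $\sqrt n\,L/128$.*

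PROOF. Choose integers $I$ and $J$ with $2^I\le L<2^{I+1}$ and $2^J\le\sqrt n/16<2^{J+1}$. Then $J\ge2$ and $K:=I+J-1\le n/4$. Put $N=n/2-K$ and

$$r_k=2^{-2^{I-k}}\quad(0\le k\le I),\qquad r_k=1-2^{-(k-I+1)}\quad(I\le k\le K),$$

and let $\ell_k=-\ln r_k$. We have $r_{k-1}\le r_k^2$ for each $k$. Since $\Lambda(1)<7$ and $2N\ge n/2$, (3.1) gives

$$H\!\left(\frac{\Lambda(1)}{2N}\right)\le4\sqrt{e^{14/n}-1}\le\frac{16}{\sqrt n}\le2^{-J}<\ell_K.$$

Thus (5.2) holds with $\Delta=1$. Moreover $2^K>\sqrt n\,L/128$.

By (4.4), $\kappa_0=v_1-r_1u_1+r_1$. We use the integer objective $v_1/r_1-u_1$. This multiplies $s$ by $1/r_1$ and leaves $\Phi$ unchanged. The two gaps in Lemma 3 become $2/r_1\le2^L$ and $2r_0/r_1=2r_1\ge2^{-L}$, so the bound on the degree follows.

It remains to describe $\mathcal X$ compactly. Define $f_0:=1$, $f_K:=e^Tp$ and

$$f_k:=\frac{v_k+r_ku_k-v_{k+1}+r_{k+1}u_{k+1}}{r_{k+1}-r_k}\qquad(1\le k<K).$$

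By (4.4), $f_k=\tau_k$ on $\mathcal X$. Hence every point of $\mathcal X$ satisfies

$$f_{k-1}-f_k=u_k\quad(1\le k\le K),\qquad e^Tq-r_Ke^Tp=v_K+r_Ku_K.\tag{5.3}$$

Conversely, given a solution of (5.3), put $\tau_k=f_k$, $\kappa_k=r_k\tau_k+v_k+r_ku_k$ for $k\ge1$, and $\kappa_0=\kappa_1-r_1u_1$. Then (4.1) holds and $e^Tq=\kappa_K$. So (5.3) defines $\mathcal X$.

For $k<K$, the $k$th equation has at most six nonzero coefficients, which depend only on $r_{k-1}$, $r_k$ and $r_{k+1}$. The binary lengths of all the $r_k$ sum to $O(L+\log^2n)$. After clearing denominators, these coefficients and the right-hand side therefore take $O(L)$ bits in total. The last two equations depend only on $r_{K-1}$ and $r_K$, and take $O(n\log n)$ bits. Finally, there are $O(nK)=O(n\log L)$ zero entries, and this is $O(L)$ because $L\ge n\log_2n$. ∎

In particular, there are problems of input size $O(n\log n)$ that need $\Omega(n^{3/2}\log n)$ segments.

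## 6. Analysis

We now prove Lemma 3. A point $z\in F_+$ of the folded problem has a primal chain and a dual chain. Their average is again a chain, which we mark with bars, and it depends affinely on $z$.

The numbers $\bar u_k$, $\bar v_k$, $\bar\tau_K$ and $\bar\kappa_K$ are positive. By (4.1), so are all $\bar\tau_k$ and $\bar\kappa_k$. We may therefore define

$$\gamma_k:=\bar\tau_k\bar\kappa_k,\qquad y_k:=\ln(\bar\kappa_k/\bar\tau_k)\qquad(0\le k\le K).$$

By (4.5),

$$\gamma_0=x^Ts/2,\qquad y_0=\ln(x^Ts/2).\tag{6.1}$$

We first show that each fold is a rounded reflection, with the rounding governed by $\gamma_{k-1}/\gamma_k$.

**LEMMA 4.** *For $z\in F_+$ and $1\le k\le K$,*

$$\cosh\frac{y_k+\ell_k}{2}=\sqrt{\frac{\gamma_{k-1}}{\gamma_k}}\;\cosh\frac{y_{k-1}+\ell_k}{2}\tag{6.2}$$

*and*

$$y_k+\ell_k\ge|y_{k-1}+\ell_k|.\tag{6.3}$$

PROOF. For $i=k-1$ and $i=k$ we have

$$\bar\kappa_i+r_k\bar\tau_i=2\sqrt{r_k\gamma_i}\,\cosh\frac{y_i+\ell_k}{2}.$$

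Thus (6.2) restates (4.3). By (4.2), $\gamma_{k-1}>\gamma_k$, and by (4.4), $y_k+\ell_k>0$. Together with (6.2), these give (6.3). ∎

Next we bound the rounding by the centering term. The coefficient 1 of $\Delta$ in $\Lambda(\Delta)$ is what makes Theorem 1 sharp.

**LEMMA 5.** *For $z\in\mathcal N(\Delta)$ and $1\le k\le K$,*

$$\ln\frac{\gamma_{k-1}}{\gamma_k}\le\frac{\Lambda(\Delta)}{2N}.\tag{6.4}$$

PROOF. Define $w\in R^{K+N}$ by $w_i=\bar u_i\bar v_i$ for $i\le K$ and $w_i=\gamma_K/N$ for $i>K$. By (4.2),

$$\gamma_k=\sum_{i>k}w_i\qquad(0\le k\le K).$$

In particular, by (6.1), the components of $w$ have mean $\zeta(z)$.

The arithmetic-geometric mean inequality gives $(u_iv_i')(v_iu_i')\le w_i^2$ for $i\le K$. It also gives

$$\prod_{i=1}^N(p_i\kappa_K')(q_i\tau_K')\le\left(\frac{\tau_K\tau_K'\kappa_K\kappa_K'}{N^2}\right)^N\le\left(\frac{\gamma_K}{N}\right)^{2N}.$$

Hence $\prod_jx_js_j\le\prod_iw_i^2$, and so $\Psi(w)\le\Phi(z)/2\le\Delta/2$.

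Now delete the first $k-1$ components of $w$, which does not increase $\Psi$. Put $\theta=1-\gamma_k/\gamma_{k-1}$ and $m=K+N-k\ge N$. What remains is $w_k=\theta\gamma_{k-1}$, together with $m$ components whose sum is $(1-\theta)\gamma_{k-1}$. Bounding the product of these $m$ components by the $m$th power of their mean, we find

$$\frac\Delta2\ge-m\ln(1-\theta)-\ln(m\theta)-(m+1)\ln\left(1+\frac1m\right).$$

Let $Y=-m\ln(1-\theta)>0$. Since $m\theta\le Y$ and $(1+1/m)^{m+1}\le4$, we have

$$Y\le\Delta/2+\ln4+\ln Y.$$

Using $\ln Y\le Y/2$ gives $Y\le\Delta+3$. Substituting this back gives $Y\le\Lambda(\Delta)/2$. The left side of (6.4) equals $Y/m$, and $m\ge N$. ∎

PROOF OF LEMMA 3. Put $\eta:=\frac12H(\Lambda(\Delta)/2N)$. By (5.2), $\ell_k>2\eta$ for every $k$. Lemmas 4 and 5 show that, at each point of the path,

$$y_{k-1}=-\ell_k\quad\text{implies}\quad y_k\le-\ell_k+\eta.\tag{6.5}$$

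Call a point *$k$-high* if $y_k\ge-\eta$, and *$k$-low* if $y_k\le-\ell_k+\eta$. We claim that, for $0\le k\le K$, there are $2^k+1$ increasing parameter values at which the path is alternately $k$-high and $k$-low. For $k=0$ the two endpoints serve, by (6.1).

Suppose the claim holds for $k-1$. At a $(k-1)$-high point we have $y_{k-1}\ge-\eta>-\ell_k$, and (6.3) gives

$$y_k\ge y_{k-1}\ge-\eta.$$

At a $(k-1)$-low point we have $y_{k-1}\le-2\ell_k+\eta<-\ell_k$, and (6.3) gives

$$y_k\ge-2\ell_k-y_{k-1}\ge-\eta.$$

Thus all the old points are $k$-high. By continuity, $y_{k-1}$ equals $-\ell_k$ somewhere strictly between each two consecutive old points. By (6.5), these $2^{k-1}$ new points are $k$-low. This proves the claim.

Since $\ell_K>2\eta$, the affine function

$$f(z):=\bar\kappa_K-e^{-\ell_K/2}\,\bar\tau_K$$

is positive at $K$-high points and negative at $K$-low points. For each of the first $2^K$ alternating parameter values, take the first zero of $f$ that follows it. These $2^K$ zeros are distinct. Assign each to the arc on which the path arrives at it. On that arc $f$ is not identically zero, because it is nonzero just before the chosen zero. On an arc of degree $d$, $f$ is a polynomial of degree at most $d$ divided by a positive function. Such an arc therefore receives at most $d$ zeros, and the degrees sum to at least $2^K$. ∎

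## 7. The best step for the potential function

Anstreicher [4] and McDiarmid [10] analyzed the worst-case reduction of Karmarkar's potential function along his search direction. We ask the corresponding question for $\phi_\rho$, but allow every direction.

For a central point $z^0$, let $V_\rho(z^0)$ be the supremum of $\phi_\rho(z^0)-\phi_\rho(z)$ over those $z\in F_+$ for which $\phi_\rho\le\phi_\rho(z^0)$ on the whole segment from $z^0$ to $z$. This bounds the result of any line search that does not jump across points of higher potential.

**THEOREM 3.** *Let $0<\rho<n$.*

(i) *At every central point of every problem with $n$ variables,*

$$V_\rho(z^0)\ge4\rho\operatorname{artanh}\frac\rho n.$$

(ii) *Suppose that $n$ is even and $\rho':=\sqrt n\,\Lambda(\rho/\sqrt n)<n-2$. Then some problem with $n$ variables and two equations has a central point with*

$$V_\rho(z^0)\le4\rho\operatorname{artanh}\frac{\rho'}{n-2}+\frac{2\rho}{\sqrt n}.$$

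PROOF. (i) Let $z^0=z(\mu_0)$, and define $\mu_1$ by

$$\frac{\mu_1}{\mu_0}=\left(\frac{n-\rho}{n+\rho}\right)^2.\tag{7.1}$$

By (3.2), on the chord from $z(\mu_0)$ to $z(\mu_1)$ we have

$$\phi_\rho(z)\le(n+\rho)\ln\zeta-2n\ln(\zeta+\sqrt{\mu_0\mu_1})+\text{constant},$$

with equality at both ends. The right side is nondecreasing in $\zeta$ as long as $(n-\rho)\zeta\le(n+\rho)\sqrt{\mu_0\mu_1}$, that is, for $\zeta\le\mu_0$. The chord is therefore admissible. It reduces $\phi_\rho$ by $\rho\ln(\mu_0/\mu_1)=4\rho\operatorname{artanh}(\rho/n)$.

(ii) Put $t=1/\sqrt n$ and $\ell=t+2\operatorname{artanh}(\rho'/(n-2))$. Take the folded problem with $K=1$, $2N=n-2$ and $\ell_1=\ell$. Let $z^0=z(2/n)$, at which $y_0=0$.

Suppose that an admissible segment from $z^0$ ends at a point with $y_0\le-2\ell$. By (6.3), $y_1\ge0$ at both ends. Since $\bar\kappa_1-\bar\tau_1$ is affine, $y_1\ge0$ on the whole segment.

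Consider the point of the segment at which $y_0=-t$. There, (1.1) and admissibility give $\Phi\le\rho t$. On the other hand, (6.2) and the strict convexity of $\ln\cosh$ give

$$\ln\frac{\gamma_0}{\gamma_1}\ge2\ln\cosh\frac\ell2-2\ln\cosh\frac{\ell-t}2>t\tanh\frac{\ell-t}2=\frac{\Lambda(\rho t)}{n-2}.$$

This contradicts Lemma 5. Hence every admissible segment lowers $\ln x^Ts$ by less than $2\ell$. Since $\Phi\ge0=\Phi(z^0)$, we conclude that $V_\rho(z^0)\le2\rho\ell$. ∎

If $\rho/\sqrt n\to\infty$ with $\rho\le n/2$, then $\rho'/\rho\to1$ and the two bounds are asymptotically equal. If $\rho=O(\sqrt n)$, the bound in (ii) is $O(\rho/\sqrt n)$.

## 8. Discussion

We first return to the choice of $\rho$. Theorem 3 shows that $\sqrt n$ is the smallest order of $\rho$ at which a constant reduction can be guaranteed by a straight step within the level set, whatever direction is used. It also gives a meaning to the unusual sign in the homogeneous potential function [15, (4.1)], where the logarithms of the objective and of $\tau$ carry the coefficients $n+\rho$ and $n-\rho$. By (7.1), the square of their ratio is the gap reduction that such a step can always achieve from a central point.

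Next, consider the approximate centers of [15], which lie in $\mathcal N(1/12)$. Since $4\sqrt{\Lambda(1/12)}<9.1$, Theorem 1 with $K=\lceil\sqrt n\,\rceil$ shows that, for fixed $T$ and large $n$, a path through them can need degree $\sqrt n\,T/10$ to lower $\ln x^Ts$ by $T$. The fixed-step algorithm of [15] takes about $7.5\sqrt n\,T$ iterations. So line searches and bidirectional searches within this set can improve its worst case by at most a constant factor, and predictors of order $d$ by at most $O(d)$. We count degree, and do not exclude a saving in matrix factorizations from predictors whose order grows with $n$.

Corollary 1 also settles other neighborhoods. Take the wide neighborhood $x_js_j\ge(1-\theta)\zeta$, with $\theta\in(0,1)$ and $T$ fixed. For all large $n$, the worst-case number of segments and the worst-case degree both equal

$$\left\lceil\frac{T}{4\operatorname{artanh}\sqrt\theta}\right\rceil.$$

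Or take the one-sided Euclidean neighborhood $\sum_j\max(1-x_js_j/\zeta,0)^2\le\alpha^2$, with $\alpha\in(0,1)$ and $T$ fixed. It contains $\mathcal W(\alpha/\sqrt n)$ and, by (2.2), lies in $\mathcal N(\alpha\sqrt n+\alpha^2/(2-2\alpha))$. Both counts are therefore asymptotic to $n^{1/4}T/(4\sqrt\alpha)$.

Our upper bounds describe the geometry and are not algorithms, since the far end of each chord must still be computed. The lower bounds say nothing about methods that leave the neighborhood between iterates or change the barrier. Finally, our constants agree only as $\Delta$ grows. What is the worst-case rate for a fixed $\Delta$, and are curved arcs then strictly better, degree for degree, than line segments?

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM J. Appl. Algebra Geom.* **2** 140–178.

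[2] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L. A. (2022). Interior Point Methods Are Not Worse than Simplex. arXiv:2206.08810.

[3] Allamigeon, X., Gaubert, S. and Vandame, N. (2022). No Self-Concordant Barrier Interior Point Method Is Strongly Polynomial. arXiv:2201.02186.

[4] Anstreicher, K. (1989). The Worst-Case Step in Karmarkar's Algorithm. *Math. Oper. Res.* **14** 294–302.

[5] Ben-Tal, A. and Nemirovski, A. (2001). On Polyhedral Approximations of the Second-Order Cone. *Math. Oper. Res.* **26** 193–205.

[6] Bertsimas, D. and Luo, X. (1997). On the Worst Case Complexity of Potential Reduction Algorithms for Linear Programming. *Math. Programming* **77** 321–333.

[7] Deza, A., Nematollahi, E. and Terlaky, T. (2008). How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds. *Math. Programming* **113** 1–14.

[8] Kaibel, V. and Pashkovich, K. (2011). Constructing Extended Formulations from Reflection Relations. In: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science **6655**, Springer, 287–300.

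[9] Kaul, M. and Végh, L. A. (2026). Markov Decision Processes Have Exponential Straight Line Complexity. arXiv:2612.34243.

[10] McDiarmid, C. (1990). On the Improvement per Iteration in Karmarkar's Algorithm for Linear Programming. *Math. Programming* **46** 299–320.

[11] Mizuno, S., Todd, M. J. and Ye, Y. (1993). On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming. *Math. Oper. Res.* **18** 964–981.

[12] Mut, M. and Terlaky, T. (2014). A Tight Iteration-Complexity Upper Bound for the MTY Predictor-Corrector Algorithm via Redundant Klee–Minty Cubes. Preprint, Optimization Online.

[13] Nesterov, Yu. (1997). Long-Step Strategies in Interior-Point Primal-Dual Methods. *Math. Programming* **76** 47–94.

[14] Tanabe, K. (1988). Centered Newton Method for Mathematical Programming. In: *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences **113**, Springer, 197–206.

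[15] Todd, M. J. and Ye, Y. (1990). A Centered Projective Algorithm for Linear Programming. *Math. Oper. Res.* **15** 508–529.

[16] Todd, M. J. and Ye, Y. (1996). A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms. *Ann. Oper. Res.* **62** 233–252.
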